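# A GEOMETRIC PROOF OF YAKUBOVICH'S FINITE CONVERGENCE THEOREM FOR LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider homogeneous linear inequalities in a real Hilbert space, with bounded coefficient vectors and a solution of uniformly positive margin. We reprove that Yakubovich's algorithm makes finitely many corrections, for every starting point and all admissible step parameters. By symmetry the iterates stay in one ball, and each correction advances at least a fixed distance across it. This gives the estimate for the number of corrections without a Lyapunov function. Under the analogous assumptions, the same ball gives his theorem on nonhomogeneous inequalities with an additional parameter.

**1°.** Let $H$ be a Euclidean or real Hilbert space in which the inequalities

$$(x,a_j)>0\qquad(j=1,2,\dots)\tag{1}$$

are presented one at a time. We assume that

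$$|a_j|\le\alpha,\qquad (x_*,a_j)\ge\varepsilon_*>0\qquad(j=1,2,\dots)\tag{2}$$

for some $\alpha$, $\varepsilon_*$ and $x_*\in H$, which the algorithm need not know. Each $a_j$ may be chosen with knowledge of the iterates $x_1,\dots,x_j$.

The algorithms below keep $x_j$ if it satisfies the $j$-th inequality, and otherwise make a **correction**. Let $r$ be the number of corrections.\* If $r$ is finite, then from some index on the iterate is constant and satisfies every inequality presented. This is **finite convergence** in the sense of Yakubovich ⁽¹⁾.

We take the main result of ⁽¹⁾ to be its Theorem 1, which extends the perceptron convergence theorem to variable, over-relaxed steps. It is proved in 3°, and its nonhomogeneous counterpart, Theorem 3 of ⁽¹⁾, in 4°. The other algorithms of ⁽¹⁾ are not treated here.

Two proofs are standard. That of Novikoff and Block ⁽²˒³⁾ (see also ⁽⁴⁾) compares the growth of $(x_j,x_*)$ with that of $|x_j|^2$. The other estimates the decrease of the squared distance to a multiple of $x_*$. It goes back to Ridgway (see ⁽⁵⁾), is the method of ⁽¹⁾, and has recently been applied to convex inequalities by Bauschke and Tung ⁽⁶⁾. Both rest on a quantitative estimate for the change of a squared norm, and our proof does without one.

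The ingredients are old. The lemma in 2° is the basic observation of the relaxation method of Agmon and of Motzkin and Schoenberg ⁽⁷˒⁸⁾. The growth of $(x_j,x_*)$ comes from the first proof, and the use of a multiple of $x_*$ from the second. Only their combination is offered as new. I have not found it in the literature, although for so widely taught a theorem I cannot rule out an earlier appearance.

**2°. Lemma.** *Let $B$ be a closed ball with centre $p$, let $x\in B$, and let $a\ne0$. Then $x+\zeta a\in B$ whenever*

$$0\le\zeta\le 2(p-x,a)/|a|^2 .$$

**Proof.** For the largest of these $\zeta$, the point $x+\zeta a$ is the mirror image of $x$ in the hyperplane through $p$ orthogonal to $a$. The ball is symmetric in this hyperplane and convex, so it contains the segment from $x$ to its image. ∎

**3°. Homogeneous linear inequalities.**

**Theorem 1.** *Assume (2), and let $0<\rho'\le\rho_j\le\rho''$ and $0\le\beta_j\le2$. For every $x_1\in H$ the algorithm*

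$$
\begin{aligned}
&x_{j+1}=x_j, &&\text{if }(x_j,a_j)>0;\\
&x_{j+1}=x_j+\zeta_ja_j,\quad \zeta_j=\rho_j-\beta_j(x_j,a_j)/|a_j|^2, &&\text{if }(x_j,a_j)\le0,
\end{aligned}\tag{3}
$$

*is finitely convergent for the system (1). With $\tau=\alpha^2\rho''/(2\varepsilon_*)$ and $p=\tau x_*$, we have*

$$r\le\frac{(p-x_1,x_*)+|p-x_1|\,|x_*|}{\rho'\varepsilon_*}.\tag{4}$$

*In particular, $r\le|x_*|^2\alpha^2\varepsilon_*^{-2}\rho''/\rho'$ when $x_1=0$.*\*\*

**Proof.** Let $B$ be the closed ball with centre $p$ and radius $|p-x_1|$. At a correction we have $\rho_j\le2(p,a_j)/|a_j|^2$ by the choice of $p$. Since also $\beta_j\le2$ and $(x_j,a_j)\le0$,

$$\rho'\le\zeta_j\le 2(p-x_j,a_j)/|a_j|^2 .$$

By the lemma, the iterates never leave $B$.

Each correction increases $(x_j,x_*)$ by $\zeta_j(a_j,x_*)\ge\rho'\varepsilon_*$. This quantity starts at $(x_1,x_*)$, and on $B$ it cannot exceed $(p,x_*)+|p-x_1|\,|x_*|$. Hence (4). ∎

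For $x_1=0$ the estimate is just the diameter of the ball, $\alpha^2\rho''|x_*|/\varepsilon_*$, divided by the guaranteed advance along that diameter, $\rho'\varepsilon_*/|x_*|$.

**4°. Nonhomogeneous linear inequalities.** We turn to the system $(x,c_j)+\gamma_j>0$ and write $\eta_j=(x_j,c_j)+\gamma_j$. Elements of the Hilbert space $H\times\mathbb R$ are written $[y,t]$.

**Theorem 2.** *Assume that $|c_j|^2+\gamma_j^2\le\gamma^2$ and $(x_*,c_j)+\gamma_j\ge\varepsilon_*>0$ for all $j$. Start from any $x_1\in H$ and $\xi_1>0$. If $\eta_j>0$, keep $x_j$ and $\xi_j$. If $\eta_j\le0$, put*

$$
\zeta_j=\rho_j-\frac{\beta_j\xi_j\eta_j}{|c_j|^2+\gamma_j^2},\qquad
\xi_{j+1}=|\xi_j+\zeta_j\gamma_j|,\qquad
x_{j+1}=\frac{\xi_jx_j+\zeta_jc_j}{\xi_{j+1}},
$$

*where $\rho_j,\beta_j$ are as in Theorem 1 and are chosen so that $\xi_{j+1}\ne0$. This algorithm is finitely convergent. The estimate (4) holds with $\alpha,x_1,x_*$ replaced by $\gamma,[\xi_1x_1,\xi_1],[x_*,1]$. In particular, for $x_1=0$ and $\xi_1=\gamma^2\rho''/(2\varepsilon_*)$,*\*\*\*

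$$r\le|x_*|\Bigl(|x_*|+\sqrt{|x_*|^2+1}\Bigr)\frac{\gamma^2\rho''}{2\varepsilon_*^2\rho'}.\tag{5}$$

**Proof.** As in ⁽¹⁾, pass to $H\times\mathbb R$ and put

$$z_j=[\xi_jx_j,\xi_j],\qquad a_j=[c_j,\gamma_j],\qquad z_*=[x_*,1].$$

Then (2) holds with $\gamma,z_*$ in place of $\alpha,x_*$. Moreover $(z_j,a_j)=\xi_j\eta_j$ has the sign of $\eta_j$. A correction is therefore the correction (3) applied to $z_j$, followed by replacing the last coordinate by its absolute value.

The centre $p=\tau z_*$ has positive last coordinate, so this replacement cannot take a point out of the ball. Nor can it decrease the inner product with $z_*$. Both steps in the proof of Theorem 1 thus remain valid, and (4) follows. For $x_1=0$ and $\xi_1=\tau$ we have $p-z_1=[\tau x_*,0]$, and (4) becomes (5). ∎

**5°. Comparison with the earlier proofs.** Adapted to the algorithm (3), the proof of ⁽²˒³⁾ expands $|x_{j+1}|^2$ and bounds its increment by $\alpha^2\rho''\zeta_j$. It then sums these increments. With $S$ the sum of the $\zeta_j$ over the corrections made so far, it remains to solve

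$$(x_1,x_*)+\varepsilon_*S\le|x_*|\sqrt{|x_1|^2+\alpha^2\rho''S}$$

for $S$, and to use $\zeta_j\ge\rho'$.

The proof of ⁽¹⁾ introduces a parameter $s>\tau$, expands $|x_{j+1}-sx_*|^2$, and bounds its decrease from below by $2\rho'\varepsilon_*(s-\tau)$. It then sums the decreases and minimizes the resulting estimate

$$r\le\frac{|x_1-sx_*|^2}{2\rho'\varepsilon_*(s-\tau)}\tag{6}$$

over $s$.

The proof in 3° works at the value $s=\tau$, where (6) gives nothing, because it needs no rate of decrease. The expansion of a square is replaced by the symmetry of a ball, and there is no quadratic inequality to solve and no parameter to optimize. What remains is a term-by-term comparison of two step lengths. The earlier proofs are also short, so the saving is in the calculation required more than in the number of lines.

Nothing is lost in the estimate. With $w=p-x_1$ and $t=s-\tau$, the right side of (6) equals

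$$\frac1{\rho'\varepsilon_*}\Bigl((w,x_*)+\frac{|w|^2}{2t}+\frac{t|x_*|^2}{2}\Bigr),$$

and its infimum over $t>0$ is exactly the right side of (4). The ball thus gives the optimized estimate directly for every starting point, whereas ⁽¹⁾ states estimates for these two algorithms only when $x_1=0$.

---

\* In ⁽¹⁾, $r$ is described as the number of distinct iterates. The initial vector must be left out of that count. For $H=\mathbb R$, $x_1=0$ and $a_j=x_*=\alpha=\varepsilon_*=\rho_j=\rho'=\rho''=1$, there are two distinct iterates and one correction, and the estimate equals $1$.

\*\* The English translation of ⁽¹⁾ prints $\rho'/\rho''$. This is a misprint: the proof given there yields $\rho''/\rho'$, and the preceding example with $\rho''=2$ violates the printed bound.

\*\*\* The translation prints $\varepsilon_*$ for $\varepsilon_*^2$ in (5), which is also a misprint. Multiplying $c_j,\gamma_j,\gamma,\varepsilon_*$, and hence $\xi_1$, by $\lambda>0$ leaves all $x_j$ unchanged but multiplies the printed bound by $\lambda$.

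## CITED LITERATURE

1. V. A. Yakubovich, *Recurrent finitely convergent algorithms for solving systems of inequalities*, Dokl. Akad. Nauk SSSR, **166**, No. 6 (1966). English machine translation: SovietRxiv, ru-196601.33396.
2. A. B. J. Novikoff, *On convergence proofs for perceptrons*, Proc. Sympos. Math. Theory of Automata, **12**, 615 (1962).
3. H. D. Block, *The perceptron: a model for brain functioning. I*, Rev. Mod. Phys., **34**, 123 (1962).
4. M. Mohri, A. Rostamizadeh, *Perceptron mistake bounds*, arXiv:1305.0208 (2013).
5. H. D. Block, S. A. Levin, *On the boundedness of an iterative procedure for solving a system of linear inequalities*, Proc. Amer. Math. Soc., **26**, 229 (1970).
6. H. H. Bauschke, Tran Thanh Tung, *Finite convergence of a generalized perceptron algorithm*, arXiv:2604.22265 (2026).
7. S. Agmon, *The relaxation method for linear inequalities*, Canad. J. Math., **6**, 382 (1954).
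8. T. S. Motzkin, I. J. Schoenberg, *The relaxation method for linear inequalities*, Canad. J. Math., **6**, 393 (1954).
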